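# EXACT MINIMAX RISK OF ADDITIVE REGRESSION WITH INFINITE-DIMENSIONAL RESPONSES AND NON-EUCLIDEAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive regression is considered for a response in a separable Hilbert space and a fixed number of predictors, each lying in a finite-dimensional convex body or a closed Riemannian manifold. The component maps belong to Hölder balls of arbitrary orders. The design is identifiable, its marginal and bivariate densities are bounded, and its marginal densities are bounded away from zero. The errors range over all laws whose conditional variance is below a given positive continuous function. When the response space is infinite-dimensional, the minimax integrated squared risk is determined up to a factor $1+o(1)$. Its constant solves a spectral optimization problem and has a closed form for integer smoothness. It is attained by a single backfitting-based estimator that knows only an upper bound on the smoothness orders. The predictors may have any dimensions, and no moment beyond the second is needed. An individual component is also estimated with its exact minimax risk, provided that the other components are not too rough. For finite-dimensional responses the upper bound remains valid, has the right order, and becomes exact as the dimension of the response grows.

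## 1. Introduction

Curves, densities and other infinite-dimensional objects are often recorded together with covariates such as directions, shapes and compositions. An additive model regresses the former on several of the latter at the statistical price of a single covariate. We study the model

$$Y=f_0+\sum_{j=1}^d f_j(X_j)+\epsilon, \tag{1.1}$$

where $Y$ takes values in a separable Hilbert space $\mathbb H$, and $X_j$ takes values in a convex body or a closed Riemannian manifold of dimension $q_j$. Our aim is to find that price exactly.

Jeon, Park and Van Keilegom [12] extended the smooth backfitting method of [17] and [11] to this setting. Their Theorems 4.2 and 4.3 give rates of convergence for component maps of smoothness $s_j\le1$ and $s_j=2$, respectively. These theorems bound the order of the error but not its constant. At the rate-optimal bandwidths, their condition (C2) requires $q_jq_l<4s_js_l$ for all $j\ne l$, together with more than $2+q_j/s_j$ moments. This already excludes Lipschitz effects of two directions in $\mathbb S^2$. They also need continuous bivariate densities, and their bound for each component is the worst of the $d$ rates.

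Later work has added local polynomial fitting [10], imperfectly observed variables [13] and metric space-valued responses [1]. For real-valued variables, [7] gives minimax rates under unknown designs and [14] proves asymptotic equivalence to a white noise model.

Exact constants for integrated squared error go back to Pinsker [18], who treated Sobolev ellipsoids. His theorem has been extended to scalar additive models [8, 9, 4, 21] and to manifolds [15]. For Hölder balls, exact constants are known under the supremum norm [16, 2], and at a point when the dimension of the predictor diverges [24]. We know of no published exact constant for integrated squared error over Hölder balls with Hilbertian responses, even for one real predictor.

We show that if $\dim\mathbb H=\infty$, then under Condition (A) below the minimax risk for the regression map is

$$(1+o(1))\sum_{j=1}^d\Lambda(s_j,q_j)\,L_j^{2q_j/(2s_j+q_j)}\int p_j\,(n\iota_j)^{-2s_j/(2s_j+q_j)}\,d\mu_j . \tag{1.2}$$

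Here $L_j$ is the Hölder constant of $f_j$, $p_j$ is the density of $X_j$, $\sigma^2(X)$ bounds the conditional error variance, and $\iota_j=p_j\,E(\sigma^{-2}(X)\mid X_j=\cdot)$. The constant $\Lambda(s,q)$ is explicit for integer $s$. One estimator attains (1.2) given only an upper bound on the $s_j$, and it needs none of the dimension, moment or continuity restrictions listed above. We also show that the estimator of [12] does not attain (1.2), even on flat tori.

The role of infinite dimension is as follows. A scalar Gaussian process whose increments have the largest permitted mean square violates the pointwise Hölder bound. In a Hilbert space of high dimension the norms of increments concentrate, so such a process almost satisfies the bound. The Hölder ball then acts as a continuum of quadratic constraints on a local spectrum.

Several ingredients are borrowed. Gaussian least favorable priors come from [18], and the link between quadratic constraints and linear estimation from [3]. Smoothing an undersmoothed additive fit is the approach of [9] and [21]. The threshold (4.3) for individual components is that of Wahl [21], and the quantity $\iota_j$ appears in Efromovich [4]. We also use hold-out selection, as in [22], and Wiener's spectral analysis of bounded functions [23].

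Section 2 describes the model, Section 3 constructs the estimator and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. General framework

We write the vector operations of $\mathbb H\neq\{0\}$ in the usual way. Each predictor space $\mathcal X_j$ is of one of two types:

- a compact convex set with nonempty interior in a $q_j$-dimensional Hilbert space, identified with $\mathbb R^{q_j}$;
- a smooth, connected, compact $q_j$-dimensional Riemannian manifold without boundary.

Let $\mu_j$ be the Lebesgue or Riemannian volume measure. Let $\mathrm{Exp}_x$ be the exponential map at $x$, defined on $\mathbb R^{q_j}$ through an orthonormal frame. In a convex body, geodesics are segments and $\mathrm{Exp}_x(y)=x+y$. We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_d)$ has law $P$ and marginals $P_j$.

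### 2.1. Smoothness classes

Write $s=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$.

**Definition 2.1.** The ball $\mathcal H_j(s,L,M)$ consists of the $k$ times continuously Fréchet differentiable maps $f:\mathcal X_j\to\mathbb H$ such that, for every unit-speed geodesic $\gamma:[0,t]\to\mathcal X_j$,

$$\|(f\circ\gamma)^{(k)}(t)-(f\circ\gamma)^{(k)}(0)\|\le Lt^\beta,\qquad \max_{0\le i\le k}\|(f\circ\gamma)^{(i)}(0)\|\le M. \tag{2.1}$$

For $s\le1$ this is ordinary Hölder continuity. For $s=2$ it covers maps with a bounded Hessian.

Fix positive $s_j,L_j,M$. Let $\mathcal F$ be the set of tuples $\mathbf f=(f_0,\dots,f_d)$ with $\|f_0\|\le M$, $f_j\in\mathcal H_j(s_j,L_j,M)$ and $Ef_j(X_j)=0$. The regression map is $f=f_0+\sum_jf_j$.

### 2.2. Conditions and risks

**Condition (A).** *There are a constant $c\in(0,1]$ and a positive continuous function $\sigma$ on $\prod_j\mathcal X_j$ such that the following hold.*

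(A1) *$X_j$ and $(X_j,X_l)$, $j\neq l$, have densities satisfying $c\le p_j\le1/c$ and $p_{jl}\le1/c$.*

(A2) *$E(\sum_ju_j(X_j))^2\ge c\sum_jEu_j^2(X_j)$ for all real $u_j\in L^2(P_j)$ with mean zero.*

(A3) *$E(\epsilon\mid X)=0$ and $E(\|\epsilon\|^2\mid X)\le\sigma^2(X)$.*

Condition (A2) expresses identifiability. Both (A1) and (A2) follow from condition (A7) of [12], that the joint density is bounded away from zero and infinity. For (A2), compare the variance under $P$ with the variance under the product measure, as in [19].

Let $\|\cdot\|_P$ and $\|\cdot\|_{P_j}$ be the $L^2$ norms of $\mathbb H$-valued maps. Define

$$R_n(\hat f)=\sup E\|\hat f-f\|_P^2,\qquad R_{n,j}(\hat f_j)=\sup E\|\hat f_j-f_j\|_{P_j}^2 .$$

The suprema are over $\mathbf f\in\mathcal F$ and over all error laws satisfying (A3), with $P$ and $\sigma$ fixed. Let $R_n^*$ and $R_{n,j}^*$ be the infima of these risks over all estimators, including those that know $P$, $\sigma$ and $\mathcal F$.

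## 3. Methodology for Hilbertian and Riemannian predictors

Fix an integer $\kappa\ge0$. The estimator will adapt to all $s_j\le\kappa+1$, so $\kappa=1$ covers both cases of [12]. Let $\rho_0\le1/2$ be a small constant depending only on the predictor spaces and $\kappa$. We hold out $n_2=\lceil n/\log n\rceil$ observations. The other $n_1=n-n_2$ form the training sample, with empirical measure $\mathbb P_n$.

### 3.1. Undersmoothed backfitting

For $h\le\rho_0$, partition $\mathcal X_j$ into the Voronoi cells of a maximal $h$-separated set. Let $V_j(h)$ be the space of real functions that are, on each cell, polynomials of degree at most $\kappa$ in the normal coordinates at its center. Put

$$g_j=\min\{\rho_0,((\log n)^2/n)^{1/q_j}\},\qquad \mathcal V=\{u=(u_0,\dots,u_d):u_0\in\mathbb R,\ u_j\in V_j(g_j),\ \mathbb P_nu_j=0\},$$

and write $u_+=u_0+\sum_ju_j$. For a positive continuous weight $w$, the pilot estimator is

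$$\tilde{\mathbf f}^w=\operatorname*{arg\,min}_{u\in\mathcal V\otimes\mathbb H}\ \mathbb P_n\big[w(X)\|Y-u_+(X)\|^2\big], \tag{3.1}$$

where we take the solution of least $L^2$ norm if there are several. For $\kappa=0$ and $w\equiv1$, the normal equations are the smooth backfitting equations (2.4) of [12], with normalized cell indicators as weight functions.

### 3.2. Kernel functions

Let $\mathcal K_j$ be the set of even real functions $K\in C_c^\infty(\mathbb R^{q_j})$ with integral one and vanishing moments of orders $1,\dots,\kappa+1$.

A *template* on $\mathcal X_j$ consists of a kernel $K\in\mathcal K_j$ and finitely many disjoint closed balls $B_a$. The ball $B_a$ has center $x_a$ and radius $\rho_a\le\rho_0/3$, and the concentric closed ball of radius $3\rho_a$ must lie in the interior of $\mathcal X_j$.

Take bandwidths $h_0\le\rho_0$ and $h_a$ with $h_a\operatorname{supp}K\subset\{|y|<\rho_a\}$. Define the smoother

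$$\mathsf K_ju(x)=\begin{cases}\int K(z)\,u(\mathrm{Exp}_{x_a}(y+h_az))\,dz,& x=\mathrm{Exp}_{x_a}(y)\in B_a,\\ \Pi_{h_0}u(x),&x\notin\bigcup_aB_a,\end{cases} \tag{3.2}$$

where $\Pi_h$ is the $L^2(\mu_j)$ projection onto $V_j(h)$.

### 3.3. Selection

A *scheme* is a weight together with one template for each $j$. We use the countable family of schemes obtained as follows.

- Weights come from a countable, uniformly dense set of positive continuous functions.
- Centers come from a countable dense set, and radii are rational.
- Kernels come from a countable set that is uniformly dense, for each integer $R$, among the kernels supported in $\{|y|\le R\}$.

Bandwidths range over the grid $\{(1+1/\log n)^{-i}:0\le i\le2(\log n)^2\}$. Enumerate the schemes, and retain the longest initial segment that yields at most $\exp(\sqrt{\log n})$ combinations of a scheme and bandwidths. A fixed scheme yields only $(\log n)^{O(1)}$ combinations, so every scheme is eventually retained.

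Let $\tau$ be the projection onto the ball of radius $\log n$ in $\mathbb H$. The candidates for $f$ and for $f_j$ are, respectively,

$$\tau\Big(\tilde f_0^w+\sum_j\mathsf K_j\tilde f_j^w\Big)\qquad\text{and}\qquad\tau(\mathsf K_j\tilde f_j^w),$$

together with the zero map. The estimator $\hat f$ is the candidate with the least sum of squared errors on the held-out sample. The estimator $\hat f_j$ is chosen in the same way, with $Y$ replaced by the partial residual

$$Z_j=Y-\tilde f_0^1-\sum_{l\ne j}\tilde f_l^1(X_l),$$

where the superscript $1$ denotes the weight $w\equiv1$.

## 4. Theory for Hilbertian and Riemannian predictors

### 4.1. The constant

Let $\lambda$ be Lebesgue measure on $\mathbb R^q$ divided by $(2\pi)^q$. For $s=k+\beta$, a unit vector $v$ and $t>0$, put

$$\Phi_{v,t}(\xi)=(v\cdot\xi)^{2k}\,|e^{itv\cdot\xi}-1|^2 .$$

Define

$$\Lambda(s,q)=\sup\Big\{\int\frac S{1+S}\,d\lambda:\ S\ge0\text{ even},\ \int\Phi_{v,t}S\,d\lambda\le t^{2\beta}\text{ for all }v,t\Big\}. \tag{4.1}$$

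This is the largest Wiener filtering error among stationary fields that satisfy the Hölder condition in mean square.

**Proposition 4.1.** *For all $s>0$ we have $0<\Lambda(s,q)<\infty$. If $s$ is an integer, then*

$$\Lambda(s,q)=\Big(\frac{s\,\mathsf v_q}{(2\pi)^q(s+q)}\Big)^{\frac{2s}{2s+q}}\Big(\frac{2s+q}{q\,c_{s,q}}\Big)^{\frac q{2s+q}},\qquad c_{s,q}=\prod_{i=1}^s\frac{2i-1}{q+2i-2},$$

*where $\mathsf v_q$ is the volume of the unit ball of $\mathbb R^q$.*

For example, $\Lambda(1,1)=(3/(4\pi^2))^{1/3}$ and $\Lambda(1,2)=(3\pi)^{-1/2}$. For $q=1$ and integer $s$, the value is Pinsker's constant.

With $\iota_j=p_j\,E(\sigma^{-2}(X)\mid X_j=\cdot)$, put

$$r_{n,j}=\Lambda(s_j,q_j)\,L_j^{2q_j/(2s_j+q_j)}\int p_j\,(n\iota_j)^{-2s_j/(2s_j+q_j)}\,d\mu_j,\qquad r_n=\sum_{j=1}^dr_{n,j}. \tag{4.2}$$

### 4.2. Risk bounds

**Theorem 4.1.** *Assume Condition (A) and $\max_js_j\le\kappa+1$. For every separable Hilbert space $\mathbb H$, the estimators of Section 3 satisfy the following.*

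(i) $\limsup_nR_n(\hat f)/r_n\le1$.

(ii) $R_{n,j}(\hat f_j)=O\big(r_{n,j}+\sum_l((\log n)^2/n)^{2s_l/q_l}\big)$ *for every $j$.*

(iii) $\limsup_nR_{n,j}(\hat f_j)/r_{n,j}\le1$ *whenever*

$$\frac{s_l}{q_l}>\frac{s_j}{2s_j+q_j}\qquad\text{for all }l. \tag{4.3}$$

Condition (4.3) always holds for the components with the slowest rate. It holds for all components if $q_l\le2s_l$ for every $l$. The second term in (ii) is of smaller order than $r_n$. Hence (ii) improves the order of the $L^2$ bound in [12] for every component whose own rate is not the slowest.

**Theorem 4.2.** *Assume Condition (A). For every $\eta>0$ there is an integer $m$, depending only on $\eta$ and the pairs $(s_j,q_j)$, with the following property. Suppose that $\epsilon=\sigma(X)\epsilon_0$, where $\epsilon_0$ is a centered Gaussian element independent of $X$ whose covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|_{\rm op}\le1/m$. Then, for every $j$,*

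$$\liminf_n\inf_{\check f}\sup_{\mathbf f\in\mathcal F}\frac{E\|\check f-f\|_P^2}{r_n}\ge1-\eta,\qquad \liminf_n\inf_{\check f_j}\sup_{\mathbf f\in\mathcal F}\frac{E\|\check f_j-f_j\|_{P_j}^2}{r_{n,j}}\ge1-\eta,$$

*where the infima are over all estimators.*

**Corollary 4.1.** *Assume Condition (A). If $\dim\mathbb H=\infty$, then $R_n^*/r_n\to1$, and $R_{n,j}^*/r_{n,j}\to1$ for each $j$ satisfying (4.3). If $\dim\mathbb H<\infty$, the limit points of these ratios lie in $(0,1]$, and they lie in $[1-\eta,1]$ once $\dim\mathbb H$ is at least the integer $m$ of Theorem 4.2.*

To first order, then, curvature, boundaries and ignorance of the design cost nothing. Dependence among the predictors enters only through $\iota_j$.

### 4.3. Comparison with smooth backfitting

**Proposition 4.2.** *Let $\dim\mathbb H=\infty$ and $\mathcal X_j=(\mathbb S^1)^q$ with $q\le3$. Let $X$ be uniform, $\sigma$ constant, $s_j=2$ and $M\ge\sqrt3\max_jL_j$. Let $\hat f^{\rm SBF}$ be the estimator of [12], with any kernels allowed in Theorem 4.4 there and bandwidths $h_j\sim\alpha_jn^{-1/(q+4)}$, $\alpha_j>0$. Then*

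$$\liminf_n\frac{R_n(\hat f^{\rm SBF})}{R_n^*}\ge\frac14\Big(\frac{(2\pi)^{q/2}(q+2)}{\mathsf v_q}\Big)^{\frac8{q+4}}(q+4)^{-\frac{2q}{q+4}} .$$

*The right-hand side exceeds $1.09$, $1.21$ and $1.34$ for $q=1,2,3$, respectively.*

Heteroscedasticity opens a further gap. When (A3) holds with equality, the asymptotic variance in [12] involves $E(\sigma^2(X)\mid X_j)$. Formula (4.2) involves the harmonic mean $1/E(\sigma^{-2}(X)\mid X_j)$ instead, which can be smaller by an arbitrary factor.

## 5. Conclusion and discussion

For infinite-dimensional responses and under Condition (A), we have replaced the integrated rates of [12] by the exact minimax risk, for all smoothness orders and all predictor dimensions.

The results have limits. We do not find the exact constant for a fixed finite-dimensional $\mathbb H$, nor for a component that violates (4.3). We do not treat pointwise or uniform loss. Unlike [12], we assume identifiability even when estimating only the sum, we bound the error variance given the whole vector $X$, and we take the Hilbertian domains to be convex also when $s_j\le1$. The limits hold for each fixed design. Finally, the list of candidates in Section 3.3 was built for asymptotic analysis, and we make no claim about its performance in small samples.

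---

## SUPPLEMENTARY MATERIAL

We drop the index $j$ when only one predictor is involved. The symbol $B(r)$ denotes the open Euclidean ball of radius $r$ centered at the origin. Constants $C$ never depend on $n$, on $\mathbf f$, on the error law or on the parameter $\omega$ introduced below. All $o(1)$ terms are uniform in $\mathbf f$ and the error law. Inequalities between quadratic forms of real functions extend to $\mathbb H$-valued maps by summing over an orthonormal basis.

### S.1. Geometric preliminaries

In normal coordinates, each cell of Section 3.1 lies within distance $h$ of the origin and contains a ball of radius $h/C$. Equivalence of norms on polynomials gives, on each cell,

$$\sup u^2\le Ch^{-q}\int u^2d\mu,\qquad u\in V(h). \tag{S.1}$$

Thus $\dim V(h)\le Ch^{-q}$, and the kernel of $\Pi_h$ is bounded by $Ch^{-q}$ and vanishes at distances above $2h$.

For $f\in\mathcal H(s,L,M)$, Taylor expansion along the geodesics from each cell center gives $\pi f\in V(h)\otimes\mathbb H$ with $\|f-\pi f\|_\infty\le Lh^s$. It follows that $\|f-\Pi_hf\|_\infty\le Ch^s$.

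**Lemma S.1.** *Let $\rho\le\rho_0$, and let $f$ be $C^k$ on a geodesic ball of center $x$ and radius $\rho$ in the interior of $\mathcal X$. Let $L_{\rm geo},M_{\rm geo}$ be the best constants in (2.1) for geodesics inside this ball. Let $L_{\rm lin},M_{\rm lin}$ be those of $F=f\circ\mathrm{Exp}_x$ for segments in $B(\rho)$. Then*

$$M_{\rm lin}\le CM_{\rm geo},\qquad L_{\rm lin}\le(1+C\rho)L_{\rm geo}+C\rho M_{\rm geo},$$

*and the same inequalities hold with the two subscripts exchanged.*

*Proof.* The bounds on $M$ follow from the chain rule and polarization, by induction on the order of the derivative.

Take $y,y+tv\in B(\rho)$ with $|v|=1$. Let $\gamma:[0,t]\to B(\rho)$ be, in normal coordinates, the geodesic joining them. For small $\rho_0$ it is unique, and every geodesic inside the ball arises in this way up to parametrization. Its Riemannian speed is $1+O(\rho)$.

By the geodesic equation, $\gamma^{(i)}$ is a smooth function of $(\gamma,\dot\gamma)$ for $i\ge2$. This function vanishes when $\gamma=0$, because geodesics through the origin are straight lines. Hence $|\gamma^{(i)}|\le C\rho$ for $2\le i\le k+1$. Since $\dot\gamma$ has average $v$, also $|\dot\gamma-v|\le C\rho t$.

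The chain rule gives $(F\circ\gamma)^{(k)}=D^kF(\gamma)[\dot\gamma,\dots,\dot\gamma]+R$. Each term of $R$ contains a derivative of $F$ of order less than $k$ and a factor $\gamma^{(i)}$ with $i\ge2$. So $\|R'\|\le C\rho M_{\rm lin}$. Therefore

$$(F\circ\gamma)^{(k)}(t)-(F\circ\gamma)^{(k)}(0)\quad\text{and}\quad\partial_v^kF(y+tv)-\partial_v^kF(y)$$

differ by at most $C\rho M_{\rm lin}t$. Since $t\le t^\beta$, both bounds on $L$ follow. ∎

The functions $p$ and $\iota$ are bounded away from zero and infinity. Let $\bar p_a,\bar\iota_a$ be their $\mu$-averages on $B_a$. For every $\omega>0$ there are balls as in Sections 3.2 and 3.3, of radii at most $\omega$, such that

$$\mu\Big(\mathcal X\setminus\bigcup_aB_a\Big)+\sum_a\int_{B_a}\big(|p-\bar p_a|+|\iota-\bar\iota_a|\big)\,d\mu\le\omega. \tag{S.2}$$

Indeed, Vitali's covering theorem provides finitely many disjoint closed balls of arbitrarily small radii that cover all but an arbitrarily small measure. A small perturbation moves them into the countable family. The sum in (S.2) is small for small radii, as one sees by approximating $p$ and $\iota$ in $L^1$ by continuous functions.

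In the coordinates $\mathrm{Exp}_{x_a}$, the measure $\mu$ has density $J_a=1+O(\omega)$ on $B(3\rho_a)$. Put

$$h=n^{-1/(2s+q)},\qquad h_a=(nL^2\bar\iota_a)^{-1/(2s+q)}. \tag{S.3}$$

Then $h/C\le h_a\le Ch$, and (S.2) gives

$$\Lambda\sum_a\mu(B_a)\bar p_aL^2h_a^{2s}=\Lambda\sum_a\frac{\mu(B_a)\bar p_a}{n\bar\iota_ah_a^q}=r_{n,j}+O(\omega)h^{2s}. \tag{S.4}$$

### S.2. The spectral problem

In this subsection a hat denotes the Fourier transform. Let $\mathcal N$ be the set of symmetric Borel measures $\nu$ on $\mathbb R^q\setminus\{0\}$ such that $\int\Phi_{v,t}\,d\nu\le t^{2\beta}$ for all $v,t$.

The average of $\Phi_{v,t}(\xi)$ over unit vectors $v$ and $t\in[1/\rho,2/\rho]$ is at least $\rho^{2k}/C$ when $\rho\le|\xi|\le2\rho$. This follows from scaling, continuity and positivity. Hence

$$\nu(\rho\le|\xi|\le2\rho)\le C\rho^{-2s}\qquad(\nu\in\mathcal N,\ \rho>0). \tag{S.5}$$

*Proof of Proposition 4.1.* By (S.5), $\Lambda\le\lambda(B(1))+C<\infty$. Since $\Phi_{v,t}(\xi)\le4|\xi|^{2s}t^{2\beta}$, a small multiple of $1_{B(1)}$ is feasible. So $\Lambda>0$.

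Now let $\beta=1$. By $|e^{iu}-1|\le|u|$, and by Fatou's lemma as $t\to0$, the constraints are equivalent to $\int(v\cdot\xi)^{2s}S\,d\lambda\le1$ for all $v$. The average of $(v\cdot\xi)^{2s}$ over $v$ is $c_{s,q}|\xi|^{2s}$. So the constraints imply

$$c_{s,q}\int|\xi|^{2s}S\,d\lambda\le1,$$

and for radial $S$ they are equivalent to this inequality.

For $W=(1-(|\xi|/r)^s)_+$ we have

$$\frac S{1+S}\le(1-W)^2S+W^2\le(|\xi|/r)^{2s}S+W^2,$$

with equality throughout for $S=((r/|\xi|)^s-1)_+$. This $S$ is therefore optimal when $r$ makes the constraint tight. With $V=\mathsf v_q/(2\pi)^q$, that choice and the resulting value are

$$r^{2s+q}=\frac{(s+q)(2s+q)}{c_{s,q}Vqs},\qquad\Lambda=\int W\,d\lambda=\frac{Vsr^q}{s+q}.$$

This is the stated formula. ∎

For $K\in\mathcal K$ define $\mathcal B(K)=\sup_{\nu\in\mathcal N}\int(1-\hat K)^2d\nu$. We have $|1-\hat K|\le C\min(|\xi|^{\kappa+2},1)$. So $\mathcal B(K)$ is finite by (S.5) whenever $s\le\kappa+1$, which we assume in Sections S.2–S.4.

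**Lemma S.2.** *The infimum of $\mathcal B(K)+\int K^2$ over the countable set of kernels in Section 3.3 is at most $\Lambda$.*

*Proof.* If $K,K'\in\mathcal K$ are supported in a fixed ball, then

$$|\hat K-\hat K'|\le C\|K-K'\|_\infty\min(|\xi|^{\kappa+2},1).$$

So it suffices to take the infimum over all of $\mathcal K$.

The set $\mathcal N$ is convex. It is vaguely compact by (S.5) and the lower semicontinuity of the constraints. Consider

$$G(K,\nu)=\int(1-\hat K)^2d\nu+\int\hat K^2d\lambda .$$

This is convex in $K$ and affine in $\nu$. It is vaguely continuous in $\nu$, because (S.5) makes the contributions of small and large $|\xi|$ uniformly small. The minimax theorem [6], for a function that is convex on a convex set and concave and upper semicontinuous on a compact convex set, gives

$$\inf_K\sup_\nu G=\sup_\nu\inf_KG .$$

Fix $\nu=S\lambda+\nu_\perp\in\mathcal N$, with $\nu_\perp$ singular. Let $W=1$ on a symmetric Lebesgue-null set carrying $\nu_\perp$, and $W=S/(1+S)$ elsewhere. Then

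$$\int(1-W)^2d\nu+\int W^2d\lambda=\int\frac S{1+S}\,d\lambda\le\Lambda .$$

Fix $K_0\in\mathcal K$. The even function $W-\hat K_0$ belongs to $L^2(\nu+\lambda)$. It can therefore be approximated there by an even function $\phi\in C_c^\infty(\mathbb R^q\setminus\{0\})$.

Write $\phi=|\xi|^{2\kappa+2}\hat U$ with $U$ an even Schwartz function. Take even $U_i\in C_c^\infty$ converging to $U$ in the Schwartz topology. Then $K_i=K_0+(-\nabla^2)^{\kappa+1}U_i$ belongs to $\mathcal K$, and $\hat K_i-\hat K_0\to\phi$ in $L^2(\nu+\lambda)$ by (S.5). Hence $\inf_KG(K,\nu)\le\Lambda$. ∎

Write $\Delta_{v,t}F=\partial_v^kF(\cdot+tv)-\partial_v^kF$. This is a convolution operator whose symbol has squared modulus $\Phi_{v,t}$.

**Lemma S.3.** *Let $K\in\mathcal K$. Let $\mathcal G_T$ be the set of $C^k$ maps $F:B(2T)\to\mathbb H$ satisfying $\|\Delta_{v,t}F\|\le t^\beta$ for all $v,t$, wherever the left side is defined. Then*

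$$\limsup_{T\to\infty}\ \sup_{F\in\mathcal G_T}\ \frac1{|B(T)|}\int_{B(T)}\|F-K*F\|^2\le\mathcal B(K).$$

*Proof.* Choose $T_i\to\infty$ and $F_i\in\mathcal G_{T_i}$ realizing the upper limit. Write $\mathrm{av}_i$ for the average over $B(T_i)$.

The measure $K^\circ=\delta_0-K$ annihilates polynomials of degree at most $\kappa+1$. The Taylor polynomial of degree $k$ of $F_i$ at $y$ has remainder at most $|y'-y|^s$ at $y'$. Subtracting it shows that, for large $i$, the maps $K^\circ*F_i$ are uniformly bounded on $B(3T_i/2)$. It also shows that their increments at distance $r\le1$ are at most $r^s+Cr$.

Let $u$ stand for $K^\circ$ or for $\Delta=\Delta_{v,t}$. Put

$$G_i^u=1_{B(T_i)}\,(u*F_i),\qquad\nu_i^u=|B(T_i)|^{-1}\|\hat G_i^u\|^2\,\lambda .$$

These measures are symmetric. By Plancherel's theorem their masses are $\mathrm{av}_i\|u*F_i\|^2$, which are bounded. Pass to a subsequence along which $\nu_i^{K^\circ}$ converges vaguely on $\mathbb R^q$ to a measure $\nu^\circ$. For any given $(v,t)$, a further subsequence gives a vague limit $\nu^\Delta$ of mass at most $t^{2\beta}$.

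Let $\phi\in C_c^\infty$ be real. The map $\phi*G_i^u$ is bounded, and it agrees with $1_{B(T_i)}(\phi*u*F_i)$ outside a shell of bounded width. Thus, for either limit measure $\nu^u$,

$$\int|\hat\phi|^2d\nu^u=\lim_i\mathrm{av}_i\|\phi*u*F_i\|^2. \tag{S.6}$$

We use (S.6) in three ways.

First, let $\phi$ run through an approximate identity. Equicontinuity gives

$$\nu^\circ(\mathbb R^q)=\lim_i\mathrm{av}_i\|K^\circ*F_i\|^2 .$$

Second, let $\phi_R=R^{-q}\phi(\cdot/R)$, where $\int\phi=1$ and $R\ge1$. The function $\phi_R*K^\circ$ is supported in $B(CR)$, is bounded by $CR^{-q-\kappa-2}$, and annihilates polynomials of degree at most $k$. So $\|\phi_R*K^\circ*F_i\|\le CR^{s-\kappa-2}\le C/R$ on $B(T_i)$ for large $i$. Letting $R\to\infty$ gives $\nu^\circ(\{0\})=0$.

Third, apply (S.6) to $(\Delta\phi,K^\circ)$ and to $(K^\circ*\phi,\Delta)$. Since convolutions commute,

$$\int|\hat\phi|^2\Phi_{v,t}\,d\nu^\circ=\int|\hat\phi|^2(1-\hat K)^2d\nu^\Delta .$$

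Replacing $\phi$ by $\phi+\phi(\cdot-y)$ shows that a factor $\cos(y\cdot\xi)$ may be inserted on both sides. Finite symmetric measures are determined by their cosine transforms, and $\phi$ is arbitrary. Therefore

$$\Phi_{v,t}\,\nu^\circ=(1-\hat K)^2\nu^\Delta .$$

Every $\xi\ne0$ has a neighborhood on which some $\Phi_{v,t}$ is positive. Together with $\nu^\circ(\{0\})=0$, this gives $\nu^\circ(\hat K=1)=0$. Define $\nu=(1-\hat K)^{-2}\nu^\circ$ on $\{\hat K\ne1\}$. Then $\int\Phi_{v,t}\,d\nu\le\nu^\Delta(\mathbb R^q)\le t^{2\beta}$ for every $(v,t)$, so $\nu\in\mathcal N$. Finally,

$$\nu^\circ(\mathbb R^q)=\int(1-\hat K)^2d\nu\le\mathcal B(K).\qquad∎$$

### S.3. The pilot estimator and the selection step

Fix a weight $w$. Let $Q=wP$, with marginals $Q_j$. Equip $\mathcal L=\mathbb R\oplus\bigoplus_jL^2(Q_j)$ with the norm

$$|u|^2=(Pw)u_0^2+\sum_jQ_ju_j^2 .$$

Put $\zeta_n=n^{-1/2}+\sum_lg_l^{s_l}$, and let $\mathbb X$ denote the training design.

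**Lemma S.4.** *Fix $\eta>0$. There are $\mathbb X$-measurable events $\mathcal E_n$ with $\Pr(\mathcal E_n^c)=O(n^{-2})$ on which, for large $n$,*

$$\tilde{\mathbf f}^w=\mathbf f+e+z .$$

*Here $z$ is $\mathbb X$-measurable, $E(|z|^21_{\mathcal E_n})\le C\zeta_n^2$, $E(e\mid\mathbb X)=0$ and $E(|e|^2\mid\mathbb X)\le C$. Moreover, for every Hilbert–Schmidt operator $\mathsf T$ from $\mathcal L$ into an $L^2$ space,*

$$E(\|\mathsf Te\|^2\mid\mathbb X)\le\frac{\sup(w\sigma^2)}n\Big\{(1+\eta)\|\mathsf T\|_{\rm HS}^2+C\|\mathsf T\|_{\rm op}^2\Big\}. \tag{S.7}$$

*Proof.* Let $V=\sum_jV_j(g_j)$ and $\delta_n=(\log n)^{-1/4}$. Let $\mathcal E_n$ be the event that

$$|\mathbb P_n(w'u^2)-P(w'u^2)|\le\delta_nP(w'u^2)\qquad\text{for all }u\in V\text{ and }w'\in\{1,w\}.$$

By (A1), (A2) and (S.1), every $u\in V$ satisfies $\|u\|_\infty^2\le Cn(\log n)^{-2}Pu^2$. Also $\dim V\le n$ for large $n$.

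We use the matrix Chernoff inequality [20]. It states that a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$ and with total mean $I$, is within $\delta\le1$ of $I$ with probability at least $1-2N e^{-\delta^2/(3R)}$. Applied to the Gram matrix of an orthonormal basis of $V$, it gives

$$\Pr(\mathcal E_n^c)\le4n\exp(-(\log n)^{3/2}/C).$$

From now on we work on $\mathcal E_n$. For $u\in\mathcal V$, polarization gives $|Pu_j|\le\delta_n\|u_j\|_{P_j}$. Applying (A2) to the functions $u_j-Pu_j$, we obtain for large $n$

$$\mathbb P_n(wu_+^2)\ge|u|^2/C\qquad(u\in\mathcal V). \tag{S.8}$$

So (3.1) has a unique solution, and that solution is linear in the responses.

Let $\pi_jf_j$ be the Taylor approximant of Section S.1 at scale $g_j$, and let $\varrho=\sum_j(f_j-\pi_jf_j)$. The fit (3.1) reproduces the tuple

$$\Big(f_0+\sum_j\mathbb P_n\pi_jf_j,\ (\pi_jf_j-\mathbb P_n\pi_jf_j)_j\Big).$$

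Hence $\tilde{\mathbf f}^w$ is the sum of this tuple, the fit to $\varrho$, and the fit $e$ to the errors. By (S.8), the fit to $\varrho$ has norm at most $C\|\varrho\|_\infty\le C\zeta_n$. Since $Pf_j=0$, we also have $E\|\mathbb P_n\pi_jf_j\|^2\le C\zeta_n^2$. This proves the bound on $z$.

Let $(\phi_\alpha)$ be any $\mathbb X$-measurable basis of $\mathcal V$ that is orthonormal for the form $\mathbb P_n(wu_+^2)$. Then $e=\sum_\alpha\phi_\alpha\,\mathbb P_n(w\phi_{\alpha+}\epsilon)$. Given $\mathbb X$, the errors are independent and centered. Therefore

$$E(\|\mathsf Te\|^2\mid\mathbb X)\le\frac1{n_1}\mathbb P_n\Big[w^2\sigma^2\Big\|\sum_\alpha\phi_{\alpha+}(X)\mathsf T\phi_\alpha\Big\|^2\Big]\le\frac{\sup(w\sigma^2)}{n_1}\sum_\alpha\|\mathsf T\phi_\alpha\|^2 .$$

Taking $\mathsf T$ to be the identity and using (S.8) gives $E(|e|^2\mid\mathbb X)\le C$.

On $\mathcal L$ we have $Qu_+^2=|u|^2+\langle u,\Gamma u\rangle$, where $\Gamma$ is self-adjoint. By (A1) its blocks have bounded kernels, so $\Gamma$ is compact. Given $\eta'\in(0,1)$, it follows that $Qu_+^2\ge(1-\eta')|u|^2$ on a subspace of finite codimension $R$, which does not depend on $n$.

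Let $\mathcal V'$ be the intersection of that subspace with $\mathcal V$. Choose the $\phi_\alpha$ by starting with a basis of $\mathcal V'$ that is also orthogonal in $\mathcal L$. These vectors contribute at most $\|\mathsf T\|_{\rm HS}^2/((1-\delta_n)(1-\eta'))$ to the last sum. There are at most $R$ further vectors, and each contributes at most $C\|\mathsf T\|_{\rm op}^2$ by (S.8). Since $n_1/n\to1$, a small $\eta'$ gives (S.7). ∎

**Lemma S.5.** *Suppose that $E(Z\mid U)=F(U)$ and $E(\|Z\|^2\mid U)\le v$. Among $H$ fixed $\mathbb H$-valued maps bounded by $\ell$, let $\hat u$ minimize the sum of squared errors on $n_2$ independent copies of $(U,Z)$. Then, for each candidate $u_*$ and in the $L^2$ norm of the law of $U$,*

$$\|\hat u-F\|\le\|u_*-F\|+\sqrt W,\qquad\text{where }EW\le8H(v+\ell^2)/n_2 .$$

*Proof.* The difference between the mean squared errors of $u$ and $u_*$ on the sample equals $\|u-F\|^2-\|u_*-F\|^2+\delta(u)$. Here $\delta(u)$ is the centered sample mean of $\langle u_*-u,\,2Z-u-u_*\rangle$, so

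$$E\delta(u)^2\le8(v+\ell^2)\|u-u_*\|^2/n_2 .$$

Put $W=\sum_u\delta(u)^2/\|u-u_*\|^2$, omitting the terms with zero denominator. By the choice of $\hat u$,

$$\|\hat u-F\|^2-\|u_*-F\|^2\le\sqrt W\,\|\hat u-u_*\|\le\sqrt W\,\big(\|\hat u-F\|+\|u_*-F\|\big).$$

Dividing by the last factor proves the claim. ∎

### S.4. Proof of Theorem 4.1

Fix $\eta\in(0,1/2)$. Choose a weight with $1-\eta\le w\sigma^2\le1$, so that $Q_j$ has density at least $(1-\eta)\iota_j$. By Lemma S.2, choose kernels with $\mathcal B(K)+\int K^2\le(1+\eta)\Lambda$. Constants may depend on these choices.

Next choose balls satisfying (S.2) for a small $\omega$. Choose grid bandwidths asymptotically equal to those in (S.3), with $h_0\sim h$. For large $n$, this deterministic choice is among the candidates.

*Step 1: one smoother.* The kernel of $\mathsf K$ with respect to $\mu$ is bounded by $Ch^{-q}$ and vanishes at distances above $Ch$. Schur's test gives $\|\mathsf K\|_{\rm op}\le C$.

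Put $b=\mathsf Kf_j-f_j$ and $F=f_j\circ\mathrm{Exp}_{x_a}$. By Lemma S.1, the Hölder constant of $F$ on $B(2\rho_a)$ is at most $L+C\omega$. Taylor expansion and the bound for $\Pi_h$ give $\|b\|_\infty\le Ch^s$.

Apply Lemma S.3 to $F(h_a\cdot)/((L+C\omega)h_a^s)$ with $T=\rho_a/h_a$. Use (S.2) to replace $p$ by $\bar p_a$ and to discard the complement of the balls. This gives

$$\|b\|_{P_j}^2\le\mathcal B(K)\sum_a\mu(B_a)\bar p_aL^2h_a^{2s}+(C\omega+o(1))h^{2s}.$$

As an operator from $L^2(Q_j)$ to $L^2(P_j)$, the smoother satisfies

$$(1-\eta)\|\mathsf K\|_{\rm HS}^2\le\iint\mathsf K(x,u)^2\,\frac{p(x)}{\iota(u)}\,d\mu(u)\,d\mu(x).$$

Points $x$ outside the balls contribute at most $C\omega h^{-q}$. In coordinates, the ball $B_a$ contributes

$$(1+O(\omega))\,h_a^{-q}\int_{B(\rho_a)}\int K^2(z)\,\frac{p(y)}{\iota(y+h_az)}\,dz\,dy .$$

Continuity of translation in $L^1$ lets us replace $\iota(y+h_az)$ by $\iota(y)$, with a relative error $o(1)$. Then (S.2) gives

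$$\frac{1-\eta}n\|\mathsf K\|_{\rm HS}^2\le\int K^2\cdot\sum_a\frac{\mu(B_a)\bar p_a}{n\bar\iota_ah_a^q}+(C\omega+o(1))h^{2s}.$$

Adding the two bounds and using (S.4),

$$\|b_j\|_{P_j}^2+\frac{1+\eta}n\|\mathsf K_j\|_{\rm HS}^2\le\Big\{\frac{(1+\eta)^2}{1-\eta}+C\omega+o(1)\Big\}r_{n,j}. \tag{S.9}$$

*Step 2: orthogonality of the biases.* We claim that, for $j\ne l$,

$$\Big|\iint\langle b_j,b_l\rangle\,p_{jl}\,d\mu_j\,d\mu_l\Big|\le(C\omega+o(1))\sqrt{r_{n,j}r_{n,l}}. \tag{S.10}$$

The points $x_j$ outside the balls account for the term $C\omega$. On $B(\rho_a)\times\mathcal X_l$, approximate $p_{jl}J_a$ in $L^1$ by a finite sum of products $\phi(y)\phi'(x_l)$, with $\phi\in C_c^\infty(B(\rho_a))$ and $\phi'$ bounded. By the uniform bounds on $b_j$ and $b_l$, the approximation error contributes an arbitrarily small multiple of $\sqrt{r_{n,j}r_{n,l}}$.

Write $K_h=h^{-q}K(\cdot/h)$. For each product in the sum,

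$$\int\phi\,(K_{h_a}*F-F)=\int(K_{h_a}*\phi-\phi)\,F=O(h^{\kappa+2})=o(h^{s}).$$

This proves (S.10).

*Step 3: the regression map.* Let $\mathsf Tu=u_0+\sum_j\mathsf K_ju_j$, viewed as an operator from $\mathcal L$ to $L^2(P)$. Its operator norm is bounded. Since $\mathcal L$ is an orthogonal sum,

$$\|\mathsf T\|_{\rm HS}^2=(Pw)^{-1}+\sum_j\|\mathsf K_j\|_{\rm HS}^2 .$$

On $\mathcal E_n$, the error of our candidate before truncation is $\sum_jb_j+\mathsf Te+\mathsf Tz$. The first two terms are orthogonal in conditional expectation given $\mathbb X$. Also $\zeta_n^2=o(r_n)$, because $s_l/q_l>s_l/(2s_l+q_l)$. By (S.7), (S.9) and (S.10), the risk of the candidate on $\mathcal E_n$ is at most

$$\Big\{\frac{(1+\eta)^2}{1-\eta}+C\omega+o(1)\Big\}r_n .$$

Truncation does not increase the error once $\log n\ge(d+1)M$.

Apply Lemma S.5 conditionally on the training sample, with $Z=Y$, $\ell=\log n$ and $H\le1+e^{\sqrt{\log n}}$. It gives $EW\le n^{-1+o(1)}=o(r_n)$. The complement of $\mathcal E_n$ contributes $O(n^{-2}\log^2n)$ to the risk, because all candidates are bounded by $\log n$. Letting $n\to\infty$, then $\omega\to0$, then $\eta\to0$ proves (i).

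*Step 4: the components.* Let $\mathcal E_n'$ be the intersection of the events of Lemma S.4 for the weights $w$ and $1$. Take $\mathsf Tu=\mathsf K_ju_j$. As in Step 3, the root risk on $\mathcal E_n'$ of the candidate $u_*=\tau(\mathsf K_j\tilde f_j^w)$ is at most

$$\Big\{\frac{(1+\eta)^2}{1-\eta}+C\omega+o(1)\Big\}^{1/2}r_{n,j}^{1/2}+C\zeta_n .$$

Given the training sample, the regression of $Z_j$ on $X_j$ is $F_j=f_j-\mathsf C(\tilde{\mathbf f}^1-\mathbf f)$, where

$$\mathsf Cu=u_0+\sum_{l\ne j}E(u_l(X_l)\mid X_j=\cdot).$$

By (A1), $\mathsf C$ is Hilbert–Schmidt. So Lemma S.4 gives $E(\|F_j-f_j\|_{P_j}^21_{\mathcal E_n'})\le C\zeta_n^2$.

Again by (A1), the conditional second moment of $Z_j$ given $X_j$ and the training sample is at most $v=C(1+|\tilde{\mathbf f}^1|^2)$. Lemma S.4 gives $E(v1_{\mathcal E_n'})\le C$. Lemma S.5 now yields

$$\|\hat f_j-f_j\|_{P_j}\le\|u_*-f_j\|_{P_j}+2\|F_j-f_j\|_{P_j}+\sqrt W,\qquad E(W1_{\mathcal E_n'})\le n^{-1+o(1)}=o(r_{n,j}).$$

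The complement of $\mathcal E_n'$ is negligible as before. Keeping $\eta$ and $\omega$ fixed proves (ii). Under (4.3) we have $\zeta_n^2=o(r_{n,j})$, and letting $\omega\to0$ and then $\eta\to0$ proves (iii). ∎

### S.5. Proofs of Theorem 4.2 and Corollary 4.1

For an integer $N$, define the closed, convex and symmetric set

$$\Theta=\Big\{\theta\in\mathbb H^N:\Big\|\sum_\alpha c_\alpha\theta_\alpha\Big\|\le|c|\text{ for all }c\in\mathbb R^N\Big\}.$$

Equivalently, $\theta\in\Theta$ when its Gram matrix is at most $I$.

**Lemma S.6.** *Given $s,q$ and $\eta\in(0,1)$, there are $T$, $N$ and real functions $\psi_1,\dots,\psi_N\in C_c^\infty((0,T)^q)$, not depending on $\mathbb H$, with the following properties.*

(a) *If $\theta_z\in\Theta$ for all $z\in T\mathbb Z^q$, then $F=\sum_z\sum_\alpha\theta_{z,\alpha}\psi_\alpha(\cdot-z)$ satisfies $\|\Delta_{v,t}F\|\le t^\beta$ for all $v,t$. Its derivatives up to order $k$ are bounded uniformly in $(\theta_z)$.*

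(b) *The matrix $\Psi=(\int\psi_\alpha\psi_{\alpha'})$ satisfies $\operatorname{tr}\Psi(I+\Psi)^{-1}\ge(1-\eta)^4\Lambda T^q$.*

*Proof.* By truncation and monotone convergence, there is a bounded, compactly supported $S$ that is feasible in (4.1) and has value at least $(1-\eta)\Lambda$.

For $\xi\in(2\pi/T)\mathbb Z^q$, let $S_\xi$ be the average of $S$ over the cube of side $2\pi/T$ centered at $\xi$. This cube has $\lambda$-measure $T^{-q}$. The functions

$$\phi_\xi(y)=T^{-q/2}(\cos\xi\cdot y+\sin\xi\cdot y)$$

are orthonormal on $(0,T)^q$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $[\sqrt T,T-\sqrt T]^q$ and equal to one on $[2\sqrt T,T-2\sqrt T]^q$. Choose it so that its derivatives of orders $1,\dots,k+1$ are $O(T^{-1/2})$. For the finitely many $\xi$ with $S_\xi>0$, put

$$\psi_\xi=(1-\eta)\sqrt{S_\xi}\,\chi\,\phi_\xi .$$

Let $\theta\in\Theta$ and $Z=\sum_\xi\sqrt{S_\xi}\,\theta_\xi\phi_\xi$. For a real, compactly supported distribution $u$, pairing $\xi$ with $-\xi$ gives

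$$\|u*Z(y)\|^2\le\sum_\xi S_\xi\,(u*\phi_\xi(y))^2=T^{-q}\sum_\xi S_\xi|\hat u(\xi)|^2. \tag{S.11}$$

Thus the derivatives of $Z$ and of $F$ up to order $k+1$ are bounded by a constant $A$ that does not depend on $T$.

Choose $t_1$ with $t_1^\beta\ge2A$. The inequality in (a) is then immediate for $t\ge t_1$.

Let $t\le t_1<2\sqrt T$. A segment of length $t$ meets the support of at most one block. The functions $\Phi_{v,t}/t^2$ are uniformly Lipschitz on bounded sets for such $t$. So (S.11) and the feasibility of $S$ give

$$\|\Delta_{v,t}Z\|^2\le t^{2\beta}+O(t^2/T).$$

Leibniz's rule gives $\Delta_{v,t}(\chi Z)=\chi\,\Delta_{v,t}Z+O(tT^{-1/2})$. Hence

$$\|\Delta_{v,t}F\|\le(1-\eta)\big(t^\beta+O(tT^{-1/2})\big)\le t^\beta$$

for large $T$. This proves (a).

For (b), note that $\Psi\preceq\operatorname{diag}(S_\xi)$ and $\Psi_{\xi\xi}\ge(1-\eta)^2(1-CT^{-1/2})S_\xi$. For large $T$, therefore,

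$$\operatorname{tr}\Psi(I+\Psi)^{-1}\ge\sum_\xi\frac{\Psi_{\xi\xi}}{1+S_\xi}\ge(1-\eta)^3\sum_\xi\frac{S_\xi}{1+S_\xi}\ge(1-\eta)^3\,T^q\int\frac S{1+S}\,d\lambda .$$

The last step is Jensen's inequality on each cube. ∎

*Proof of Theorem 4.2.* It suffices to prove the theorem with $1-8\eta$ in place of $1-\eta$, for $\eta<1/8$.

*Step 1: the prior.* For each predictor, take the functions of Lemma S.6, balls satisfying (S.2), and the bandwidths (S.3). A *block* is a cube $h_a(z+(0,T)^q)$, with $z\in T\mathbb Z^q$, contained in $B(\rho_a)$. On each block set

$$f_j(\mathrm{Exp}_{x_a}y)=(1-\eta)Lh_a^s\sum_\alpha\theta_{z,\alpha}\psi_\alpha(y/h_a-z),$$

and set $f_j=0$ off the blocks.

Let $\mathbb G$ be the law under which $\theta_1,\dots,\theta_N$ are independent $N(0,(1-\eta)\Sigma)$. Draw the coefficient vectors of all blocks and all predictors independently from $\mathbb G(\cdot\mid\Theta)$.

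We check that this prior is admissible. The derivatives of $f_j$ up to order $k$ are $O(h^\beta)$. Let $t_0>0$ be smaller than every $\rho_a$ and every distance between two balls. A geodesic of length at most $t_0$ meets at most one ball. For such geodesics, apply Lemmas S.6(a) and S.1 to the part of $f_j$ supported in that ball. They give the Hölder constant $(1-\eta)(1+C\omega)L+o(1)$, which is at most $L$ for small $\omega$ and large $n$. For longer geodesics, (2.1) follows from the bound $O(h^\beta)$.

After the means $P_jf_j$ are moved into the intercept, the tuple therefore belongs to $\mathcal F$ for large $n$.

*Step 2: one block.* Define $\Psi^p$ and $\Psi^\iota$ like $\Psi$, but with the weights $pJ_a/\bar p_a$ and $\iota J_a/\bar\iota_a$, evaluated at $h_a(z+\cdot)$, inside the integral. Since $L^2h_a^{2s+q}=1/(n\bar\iota_a)$, the loss on the block is

$$\frac{(1-\eta)^2\bar p_a}{n\bar\iota_a}\,\ell(\hat\theta,\theta),\qquad\ell(\hat\theta,\theta)=\sum_{\alpha,\alpha'}\Psi^p_{\alpha\alpha'}\langle\hat\theta_\alpha-\theta_\alpha,\hat\theta_{\alpha'}-\theta_{\alpha'}\rangle .$$

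Reveal the coefficients of all other blocks of all predictors. This can only lower the Bayes risk.

First take the unconditioned prior $\mathbb G$. Given the design, the coordinates along the eigenvectors of $\Sigma$ form independent Gaussian linear models. For an eigenvalue $\varsigma>0$, the posterior covariance is

$$\varsigma\,\big((1-\eta)^{-1}I+(1-\eta)^2\mathsf J\big)^{-1}\succeq(1-\eta)\,\varsigma\,(I+\mathsf J)^{-1}.$$

Here $\mathsf J=L^2h_a^{2s}\sum_i\sigma^{-2}(X_i)\psi_{(i)}\psi_{(i)}^\top$, where $\psi_{(i)}\in\mathbb R^N$ lists the values of the block's functions at the $i$th observation. By the definition of $\iota$, we have $E\mathsf J=\Psi^\iota$.

Matrix inversion is convex on positive definite matrices, and the eigenvalues of $\Sigma$ sum to one. So the Bayes risk for $\ell$ under $\mathbb G$ is at least

$$(1-\eta)\operatorname{tr}\Psi^p(I+\Psi^\iota)^{-1}.$$

Now condition the prior on $\Theta$. Under $\mathbb G$, the Gram matrix of $\theta$ has mean $(1-\eta)I$, and its entries have variance at most $2\operatorname{tr}\Sigma^2\le2/m$. Hence $\mathbb G(\Theta^c)\le2N^2/(m\eta^2)$. With $\|\theta\|^2=\sum_\alpha\|\theta_\alpha\|^2$, the Cauchy–Schwarz inequality gives

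$$2E_{\mathbb G}\big[(N+\|\theta\|^2)1_{\Theta^c}\big]\le\varepsilon_m:=10N^2/(\eta\sqrt m).$$

The Bayes estimator under $\mathbb G(\cdot\mid\Theta)$ can be taken to be $\Theta$-valued, since $\Theta$ is closed and convex. Its risk under $\mathbb G$ exceeds its Bayes risk under the conditioned prior by at most $\varepsilon_m\|\Psi^p\|$. That Bayes risk is therefore at least

$$(1-\eta)\operatorname{tr}\Psi^p(I+\Psi^\iota)^{-1}-\varepsilon_m\|\Psi^p\| .$$

Choose $m$ so that $\varepsilon_m\le1$ and $\varepsilon_m\|\Psi\|\le\eta\Lambda T^q$ for each of the $d$ predictors. This choice depends only on $\eta$ and the pairs $(s_j,q_j)$. By Lemma S.6(b), the block contributes at least

$$\frac{\bar p_a}{n\bar\iota_a}\Big\{(1-8\eta)\Lambda T^q-C\|\Psi^p-\Psi\|-C\|\Psi^\iota-\Psi\|\Big\}. \tag{S.12}$$

*Step 3: summation.* The ball $B_a$ contains $(1+O(\omega)+o(1))\,\mu(B_a)/(h_aT)^q$ blocks. By (S.2) and $J_a=1+O(\omega)$, the sum of $\|\Psi^p-\Psi\|+\|\Psi^\iota-\Psi\|$ over all blocks is at most $C\omega h^{-q}$.

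Let $\delta_j=f_j-E(f_j\mid\text{data})$, and let $E$ now include the prior. Summing (S.12) and using (S.4),

$$E\|\delta_j\|_{P_j}^2\ge(1-8\eta-C\omega-o(1))\,r_{n,j}. \tag{S.13}$$

Also $E\|\delta_j\|_{P_j}^2\le E\|f_j\|_{P_j}^2\le Cr_{n,j}$.

For $l\ne j$, let $\mathsf C_{jl}u=E(u(X_l)\mid X_j=\cdot)$, an operator with bounded kernel. The blocks of $f_l$ are independent, and they are centered because $\Theta$ is symmetric. There are $O(h^{-q})$ of them, each of volume $O(h^q)$ and height $O(h^s)$, where $h,q,s$ now refer to the $l$th predictor. Hence

$$E\|\mathsf C_{jl}\delta_l\|_{P_j}^2\le E\|\mathsf C_{jl}f_l\|_{P_j}^2\le Ch^{-q}h^{2q+2s}=C/n .$$

The same computation gives $E\|P_lf_l\|^2\le C/n$.

The Bayes risk for the regression map is $E\|\sum_j\delta_j\|_P^2$. Its cross terms are $E\langle\delta_j,\mathsf C_{jl}\delta_l\rangle_{P_j}=O(\sqrt{r_{n,j}/n})=o(r_n)$. The Bayes risk for the centered component $f_j-P_jf_j$ is $E\|\delta_j-P_j\delta_j\|_{P_j}^2$, which is at least $E\|\delta_j\|_{P_j}^2-C/n$. Both claims now follow from (S.13) on letting $\omega\to0$. ∎

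*Proof of Corollary 4.1.* The upper bounds are Theorem 4.1, with $\kappa$ large enough. If $\dim\mathbb H\ge m$, apply Theorem 4.2 with $\Sigma$ equal to $1/m$ times a projection of rank $m$. This gives the lower bound $1-\eta$, and hence the limit $1$ when $\dim\mathbb H=\infty$.

For positivity, take the $m$ corresponding to $\eta=1/2$. Estimating coordinate by coordinate shows that the minimax risk for $\mathbb R^m$ is at most $m$ times that for $\mathbb R$. The latter is at most the minimax risk for $\mathbb H$, since $\mathbb R$ embeds in $\mathbb H$. ∎

### S.6. Proof of Proposition 4.2

Let $\pi_\xi$ be the probability mass function of a vector $\xi\in\{-1,0,1\}^q$ whose coordinates are independent, with masses $1/6,2/3,1/6$. Then $E(v\cdot\xi)^4=1/3$ for unit $v$, and $E|\xi|^4=q(q+2)/9$. With orthonormal vectors $e_\xi,e_\xi'\in\mathbb H$, put

$$f_j(x)=\sqrt3L_j\sum_{\xi\ne0}\sqrt{\pi_\xi}\,\big(e_\xi\cos\xi\cdot x+e_\xi'\sin\xi\cdot x\big).$$

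This map is centered and belongs to $\mathcal H_j(2,L_j,M)$. It satisfies $\|\nabla^2f_j\|^2\equiv L_j^2q(q+2)/3$, where $\nabla^2$ is the Laplacian. Take Gaussian errors with $E\|\epsilon\|^2=\sigma^2$.

For the uniform design, Theorem 4.4 of [12] states that $n^{2/(q+4)}(\hat f^{\rm SBF}(x)-f(x))$ has a Gaussian limit for almost every $x$. With $m_2(K)=\int y_1^2K$, the mean and the total variance of the limit are

$$\sum_j\tfrac12\alpha_j^2m_2(K_j)\nabla^2f_j(x_j)\qquad\text{and}\qquad\sum_j\alpha_j^{-q}\sigma^2(2\pi)^q\int K_j^2 .$$

The terms of the mean are orthogonal in $L^2(P)$. Fatou's lemma therefore gives

$$\liminf_n n^{4/(q+4)}R_n(\hat f^{\rm SBF})\ge\sum_j\Big\{\frac{q(q+2)}{12}L_j^2\alpha_j^4m_2(K_j)^2+\alpha_j^{-q}\sigma^2(2\pi)^q\int K_j^2\Big\}.$$

The kernels in [12] are nonnegative and radial. Among such kernels with a given second moment, a rescaled Epanechnikov kernel minimizes $\int K^2$; see [5] for $q=1$. To check this for every $q$, let $K_*=(a-a'|y|^2)_+$ have the same integral and second moment as $K$. Then

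$$\int K^2-\int K_*^2\ge2\int K_*(K-K_*)\ge2\int(a-a'|y|^2)(K-K_*)=0 .$$

The Epanechnikov kernel on the unit ball has $m_2=1/(q+4)$ and $\int K^2=2(q+2)/((q+4)\mathsf v_q)$. Minimize each summand over $\alpha_j$ and divide by $n^{4/(q+4)}r_{n,j}$, using Proposition 4.1. Every ratio equals the stated constant, and $R_n^*\sim r_n$ by Corollary 4.1. ∎

## REFERENCES

[1] Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

[2] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

[3] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[4] Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41** 1542–1568.

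[5] Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

[6] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

[7] Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[8] Golubev, G. K. (1992). Asymptotic minimax estimation of regression in the additive model. *Probl. Inf. Transm.* **28** 101–112.

[9] Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[10] Jeon, J. M., Lee, Y. K., Mammen, E. and Park, B. U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli* **28** 2034–2066.

[11] Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Ann. Statist.* **48** 2671–2697.

[12] Jeon, J. M., Park, B. U. and Van Keilegom, I. (2021). Additive regression for non-Euclidean responses and predictors. *Ann. Statist.* **49** 2611–2641.

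[13] Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

[14] Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

[15] Kim, P. T., Koo, J.-Y. and Luo, Z.-M. (2009). Weyl eigenvalue asymptotics and sharp adaptation on vector bundles. *J. Multivariate Anal.* **100** 1962–1978.

[16] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

[17] Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[18] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

[19] Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

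[20] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[21] Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[22] Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* **31** 252–273.

[23] Wiener, N. (1930). Generalized harmonic analysis. *Acta Math.* **55** 117–258.

[24] Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
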